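\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[numbers]{natbib}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\fam}{\mathcal{E}}

\title{A Sharp Threshold for Multi-Player Diffusion Games\\ on Graphs of Diameter Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{AFPT10} introduced competitive diffusion games with the claim that graphs of diameter two have pure Nash equilibria for every number of players. The claim is known to be false, and we determine what holds in its place. Fix $\varepsilon>0$ and let $n$ be large. On every $n$-vertex graph of diameter two, any number $k\ge(1+\varepsilon)\sqrt{(n\ln n)/2}$ of players has an equilibrium. Below this threshold every pattern occurs: for each set $K$ of integers between $2$ and $(1-\varepsilon)\sqrt{(n\ln n)/2}$, there is an $n$-vertex graph of diameter two on which a number $k$ in this range has an equilibrium if and only if $k\in K$. For $K=\emptyset$ we can even exclude $n^{\delta}$-approximate equilibria, where $\delta=\delta(\varepsilon)>0$. For larger diameters the threshold is linear. Asymptotically, it lies between $3n/8$ and $n/2$ for diameter three, equals $n/2$ for diameter four, and equals $2n/3$ from diameter five on. On arbitrary graphs $\lfloor 2n/3\rfloor$ players suffice, which answers a question of \citet{BFT16}.
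\end{abstract}

\section{Introduction}

Companies competing for the users of a social network often persuade a few well-placed users and leave the rest to word of mouth. The competitive diffusion game of \citet{AFPT10} is a basic model of this situation. Each player picks one vertex of a graph and gives it her color. The colors spread along the edges at unit speed, and a vertex reached by different colors at the same moment drops out. Every player wants to color as many vertices as possible. Section~\ref{sec:prelim} contains the precise rules.

The first question asked about this game was how the existence of pure Nash equilibria depends on the diameter of the network. \citet{AFPT10} stated that diameter two guarantees an equilibrium for any number of players, but \citet{THS12} found a counterexample with two players. \citet{BFT16} then began the systematic study of three or more players. They showed that existence is not monotone in the number of players: on long paths, three is the only number without an equilibrium. They also constructed, for each $k\ge3$, a graph on $\lfloor 3k/2\rfloor+2$ vertices without a $k$-player equilibrium, and asked whether all smaller graphs have one. In other words, they asked how many players force an equilibrium.

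We bring the two questions together. We show that the statement of Alon et al.\ becomes true once the number of players passes a threshold of $(1+o(1))\sqrt{(n\ln n)/2}$, where $n$ is the number of vertices. Up to any fixed fraction less than one of this threshold, diameter two places no restriction on which numbers $k\ge2$ of players have an equilibrium.

Section~\ref{sec:results} lists the results. Diameter two is treated in Section~\ref{sec:two}, larger diameters in Section~\ref{sec:larger}, and arbitrary graphs in Section~\ref{sec:general}.

\subsection{Related Work}

After the counterexample of \citet{THS12}, Alon et al.\ proved their statement under a stronger hypothesis~\cite{AFPTerr}: the diameter must remain at most two when any $k-1$ vertices are deleted together with their neighbors. \citet{EHNSTT18} studied diffusion games and the related Voronoi games on graphs of small diameter, paths and cycles. Other work concerns trees~\cite{SM13}, two players on grids and further classes~\cite{Ros14,FHKO22}, temporal graphs~\cite{BFHLNR21}, and the complexity of deciding whether an equilibrium exists~\cite{EB16,Ito15}. Our starting point is the section on general graphs in~\cite{BFT16}. We know of no earlier bound, in terms of $n$, on the number of players that forces an equilibrium at a given diameter.

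Our existence results come from total domination. \citet{CDH80} proved that a connected graph on $n\ge3$ vertices has a total dominating set of size at most $2n/3$. \citet{DHHY14} used transversals of hypergraphs to show that the largest total domination number at diameter two has order $\sqrt{n\ln n}$. The best constants we know of are those of \citet{Dub21}, namely $\sqrt{3/8}$ from below and $\sqrt{1/2}$ from above. Our lower bound starts from a random set family, following the approach of \citet{Alo90} to large transversal numbers. The fact that positions of maximum coverage are stable when colors spread for only one step is the potential argument of~\cite{AFPT10}.

\subsection{Our Results}
\label{sec:results}

Let $\kappa_d(n)$ be the least positive integer such that every $n$-vertex graph of diameter at most $d$ has a Nash equilibrium for every number $k\ge\kappa_d(n)$ of players. Put
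\[\theta(n):=\sqrt{(n\ln n)/2}.\]
Our main result (Theorem~\ref{thm:two}) shows that $\kappa_2(n)=(1+o(1))\theta(n)$. It further shows that, for fixed $\varepsilon>0$ and large $n$, existence can be prescribed arbitrarily and simultaneously for all $k$ with $2\le k\le(1-\varepsilon)\theta(n)$. The threshold stays asymptotically the same if equilibria are only required up to a factor $n^{o(1)}$. As a by-product, we close the gap for total domination at diameter two (Corollary~\ref{cor:dom}).

We then prove that $\kappa_4(n)=(1/2+o(1))n$ and that $\kappa_d(n)=2n/3-O(1)$ for $d\ge5$. For diameter three we do not determine the constant, and show only that $3n/8-O(1)\le\kappa_3(n)\le(1/2+o(1))n$ (Theorem~\ref{thm:larger}). Finally, we answer the question of \citet{BFT16} in the affirmative (Theorem~\ref{thm:general}).

\subsection{Preliminaries}
\label{sec:prelim}

\paragraph*{Notation.}
Graphs are finite, simple and undirected. We write $[a,b]$ for the set of integers between $a$ and $b$, and $[b]:=[1,b]$. A vertex set $S$ is \emph{total dominating} if every vertex, including those in $S$, has a neighbor in $S$. The least size of such a set in $G$ is $\gamma_t(G)$. We use the Chernoff bounds~\cite{MU05}: a binomial variable $\xi$ with mean $\lambda$ satisfies $\Pr(|\xi-\lambda|\ge\alpha\lambda)\le2\exp(-\alpha^2\lambda/3)$ for $0<\alpha<1$, and $\Pr(\xi\ge x)\le2^{-x}$ for $x\ge6\lambda$.

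\paragraph*{Diffusion Game on Graphs.}
Each of $k$ players chooses a vertex, her \emph{position}. At time $0$, a vertex chosen by one player receives her color, and a vertex chosen by several players is removed. In each later step, all uncolored vertices still present are updated simultaneously. Such a vertex receives a color if this is the only color among its neighbors, and it is removed if its neighbors show at least two colors. The \emph{payoff} of a player is the number of vertices that eventually have her color. A profile of positions is a \emph{$\rho$-approximate equilibrium} if no player can obtain more than $\rho$ times her payoff by changing only her own position. For $\rho=1$ it is a (pure) \emph{Nash equilibrium}.

A vertex is \emph{occupied} if some player chooses it, and \emph{free} otherwise. Let $k$ be at most the number of vertices. A player who shares her position has payoff $0$ and obtains at least $1$ on a free vertex. Hence we only need to consider profiles with distinct positions and moves to free vertices. We identify such a profile with its set $S$ of positions, and each player with her position. A \emph{private neighbor} of $s\in S$ is a free vertex adjacent to $s$ and to no other vertex of $S$. The rules immediately give the following.

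\begin{observation}\label{obs:basic}
A player colors her position and all its private neighbors. Apart from her position, she colors no vertex that is occupied by or adjacent to another player. The vertices she colors induce a connected subgraph.
\end{observation}

\section{Graphs of Diameter Two}
\label{sec:two}

This section is devoted to the main theorem.

\begin{theorem}\label{thm:two}
For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for all sufficiently large $n$.
\begin{compactenum}[(a)]
\item Every $n$-vertex graph of diameter at most two has a Nash equilibrium for every number $k\ge(1+\varepsilon)\theta(n)$ of players.
\item For every $K\subseteq[2,(1-\varepsilon)\theta(n)]$ there is an $n$-vertex graph of diameter two on which $k\in[2,(1-\varepsilon)\theta(n)]$ players have a Nash equilibrium if and only if $k\in K$.
\item There is an $n$-vertex graph of diameter two that has no $n^\delta$-approximate equilibrium for any $k\in[2,(1-\varepsilon)\theta(n)]$.
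\end{compactenum}
\end{theorem}

Part (a) follows from two short lemmas.

\begin{lemma}\label{lem:total}
Every total dominating set is a Nash equilibrium. Hence a graph $G$ without isolated vertices has a Nash equilibrium for every $k\ge\gamma_t(G)$.
\end{lemma}

\begin{proof}
Let $S$ be total dominating, let $s\in S$ move to $v$, and let $u\ne v$ be a vertex that she then colors. By Observation~\ref{obs:basic}, $u$ is neither in $S\setminus\{s\}$ nor adjacent to it. Since $u$ has a neighbor in $S$, it was a private neighbor of $s$. So her new payoff is at most one plus the number of private neighbors of $s$, which she obtained already.

Supersets of total dominating sets are total dominating. If $k$ exceeds the number of vertices, then any profile occupying all vertices is an equilibrium.
\end{proof}

The next bound is known~\cite{Dub21}. We include the standard argument.

\begin{lemma}\label{lem:upper}
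Every $n$-vertex graph $G$ of diameter at most two satisfies $\gamma_t(G)\le(1+o(1))\theta(n)$.
\end{lemma}

\begin{proof}
Write $\theta=\theta(n)$. Any vertex together with its neighbors is total dominating, so we may assume that all degrees are at least $\theta$. Select each vertex independently with probability $(\ln\theta)/\theta$. Then add a neighbor of each vertex that has no selected neighbor. The result is total dominating and has expected size at most $n(\ln\theta+1)/\theta=(1+o(1))\theta$.
\end{proof}

The idea behind parts (b) and (c) is as follows. We build many copies of a gadget in which three special vertices, the hubs, beat each other cyclically. Diameter two forces further edges, through which other players can seize the gadgets. We arrange these edges so that $(1-\varepsilon)\theta(n)$ players always leave many gadgets untouched. The cyclic competition then stops only if all three hubs are occupied. Finally, we reward the players on the hubs so that they stay exactly when the other players form one of a list of prescribed configurations.

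\paragraph*{An intersecting family that is hard to hit.}
The further edges come from a family of pairwise intersecting sets. Random sets that are dense enough to intersect pairwise would lose a constant factor. We therefore take sparser ones and repair the disjoint pairs with a few new points.

\begin{lemma}\label{lem:family}
Let $\varepsilon\in(0,1/2)$ and $\eta:=\varepsilon^2/8$, let $N$ be sufficiently large, and put
\[M:=\lceil N^{1-\eta}\rceil,\quad m:=\lfloor(1-\varepsilon)\theta(N)\rfloor,\quad \Delta:=\lfloor\sqrt N\rfloor,\quad t:=\lceil N^{1/2+2\eta}\rceil.\]
There is a family $\fam$ of $M$ pairwise intersecting sets on $N+M$ points such that every member has at most $M$ points, every point lies in at most $\Delta$ members, and every set of at most $m$ points is disjoint from at least $t$ members.
\end{lemma}

\begin{proof}
Write $\theta=\theta(N)$ and $p:=(1+\varepsilon)\theta/N$, so that $\exp(-p\theta)=N^{-(1+\varepsilon)/2}$. Let $R_1,\dots,R_M$ be independent random subsets of $[N]$, each containing each point independently with probability $p$. With probability $1-o(1)$,
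\begin{compactenum}[(i)]
\item $(1+\varepsilon/2)\theta\le|R_i|\le2\theta$ for all $i$;
\item $|R_i\cap R_j|\le\ln^2N$ for all $i\ne j$;
\item each point lies in at most $\Delta$ of the sets, and each set is disjoint from fewer than $\Delta$ others.
\end{compactenum}
This follows from the Chernoff bounds and a union bound, since the means are $(1+\varepsilon)\theta$ in (i), $O(\ln N)$ in (ii), and $o(\sqrt N)$ in (iii). For the last statement in (iii) we first condition on the set in question, of size at least $\theta$. We claim that with probability $1-o(1)$ also
\begin{compactenum}[(i)]
\setcounter{enumi}{3}
\item for all $X\subseteq[N]$ and $I\subseteq[M]$ of size at most $m$, at least $t$ indices $j\notin I$ are \emph{good}, meaning that $R_j$ avoids $X$ and meets $R_i$ for every $i\in I$.
\end{compactenum}

Fix $X$ and $I$, and condition on sets $R_i$, $i\in I$, that satisfy (i) and (ii). Call $i\in I$ \emph{heavy} if $|R_i\cap X|\ge\varepsilon\theta/2$. There are fewer than $h:=\lceil4/\varepsilon\rceil$ heavy indices, since otherwise $|X|\ge h\varepsilon\theta/2-h^2\ln^2N>m$. By (i), we have $|R_i\setminus X|\ge\varepsilon\theta$ for heavy $i$, and $|R_i\setminus X|\ge\theta$ for the other $i\in I$. For $j\notin I$, the probability that $R_j$ misses one of the sets $R_i\setminus X$ is therefore at most
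\[hN^{-\varepsilon/2}+mN^{-(1+\varepsilon)/2}=o(1).\]
Independently of this event, $R_j$ avoids $X$ with probability at least
\[(1-p)^m=(1-o(1))\exp(-pm)\ge(1-o(1))N^{-1/2+4\eta},\]
where we used $mp^2=o(1)$ and $pm\le\frac12(1-\varepsilon^2)\ln N$. The number of good indices is thus binomial with mean at least $(1-o(1))N^{1/2+3\eta}$. It is smaller than $t$ with probability $\exp(-\Omega(N^{1/2+3\eta}))$. There are at most $(N+1)^{2m}=\exp(O(N^{1/2}\ln^{3/2}N))$ pairs $(X,I)$, so the probability that (i) and (ii) hold while (iv) fails is $o(1)$.

Now fix sets satisfying (i)--(iv), take new points $b_1,\dots,b_M$, and define
\[e_j:=R_j\cup\{b_j\}\cup\{b_i\mid R_i\cap R_j=\emptyset\}.\]
If $R_i$ and $R_j$ are disjoint, then $b_i\in e_i\cap e_j$. So these sets intersect pairwise. The bounds on sizes and degrees follow from (i) and (iii). A set of at most $m$ points has the form $X\cup\{b_i\mid i\in I\}$, and it is disjoint from $e_j$ for every good $j$.
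\end{proof}

\paragraph*{The graph.}
Fix $\varepsilon\in(0,1/2)$, let $n$ be large, and apply Lemma~\ref{lem:family} with $N:=\lfloor(1-\varepsilon)n\rfloor$. Put $w:=\lceil N^{\eta/2}\rceil$ and $c:=w+16$. Since $n$ is large,
\begin{equation}\label{eq:param}
w\ge16\qquad\text{and}\qquad t\ge8c(\Delta+m).
\end{equation}
Given $K\subseteq[2,m]$, we construct a graph $G$ with a distinguished clique $Q$ in five steps. The index $i$ always ranges over $\mathbb{Z}_3$. For $K=\emptyset$ only Steps~2 and~5 have an effect.

\medskip\noindent\emph{Step 1: prescribed configurations.}
Put $S_3:=\emptyset$. For each $k\in K$ with $k\ge4$, choose $k-3$ of the original points that together meet as many members of $\fam$ as possible. Create a new copy $\mu_k$ of one of them, lying in the same members, and let $S_k$ be the chosen set with this point replaced by $\mu_k$. We call $\mu_k$ a \emph{marker}. It belongs to no $S_{k'}$ with $k'\ne k$. Let $P$ be the set of all points, markers included.

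Copies of points do not help to meet members. So $S_k$ is optimal among all $(k-3)$-subsets of $P$, and any $m$ points of $P$ still miss at least $t$ members. Moreover, each $b\in S_k$ is the only point of $S_k$ in at least two members. Otherwise we could improve $S_k$ by exchanging $b$ for a common point of two members missed by $S_k$. We fix a member $e(k,b)$ with $e(k,b)\cap S_k=\{b\}$.

\medskip\noindent\emph{Step 2: gadgets.}
The clique $Q$ contains $P$, a set $A=\{a_0,a_1,a_2\}$ of \emph{hubs}, and two vertices $e^+,e^-$ for each $e\in\fam$. For each $e\in\fam$ we add a \emph{gadget} $\Gamma_e$ outside $Q$ (Figure~\ref{fig:gadget}). It consists of fifteen vertices $x_i,y_i,y_i',z_i,z_i'$ and $w$ \emph{prize vertices}, where
\begin{compactitem}
\item $x_i$ is joined to $a_{i+1}$ and $a_{i+2}$;
\item $y_i$ is joined to $x_i$, and $y_i'$ is joined to $x_i$ and $x_{i+1}$;
\item $z_i$ is joined to $y_i$ and $y_i'$, and $z_i'$ is joined to $z_i$ and $z_{i+1}$;
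\item every prize vertex is joined to $z_0'$, $z_1'$ and $z_2'$.
\end{compactitem}
We also add a \emph{sensor} vertex $\sigma_e$. The \emph{block} $B_e:=\Gamma_e\cup\{\sigma_e\}$ has $c$ vertices, and we join each of them to every vertex of $e\cup\{e^+,e^-\}$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.75,yscale=.75,
  every node/.style={draw,minimum size=17pt,inner sep=0pt,font=\small},
  one/.style={circle,fill=black!20},
  two/.style={circle,fill=black,text=white},
  rem/.style={rectangle,fill=white}]
\node[rem] (a0) at (0,0) {$a_0$};
\node[one] (a1) at (0,-2) {$a_1$};
\node[two] (a2) at (0,-4) {$a_2$};
\node[rem] (x0) at (1,0) {$x_0$};
\node[two] (x1) at (1,-2) {$x_1$};
\node[one] (x2) at (1,-4) {$x_2$};
\node[two] (y0) at (2,.5) {$y_0$};
\node[two] (v0) at (2,-.5) {$y_0'$};
\node[two] (y1) at (2,-1.5) {$y_1$};
\node[rem] (v1) at (2,-2.5) {$y_1'$};
\node[one] (y2) at (2,-3.5) {$y_2$};
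\node[one] (v2) at (2,-4.5) {$y_2'$};
\node[two] (z0) at (3,0) {$z_0$};
\node[two] (z1) at (3,-2) {$z_1$};
\node[one] (z2) at (3,-4) {$z_2$};
\node[two] (w0) at (4,0) {$z_0'$};
\node[rem] (w1) at (4,-2) {$z_1'$};
\node[rem] (w2) at (4,-4) {$z_2'$};
\node[two] (p1) at (5,-1) {};
\node[two] (p2) at (5,-3) {};
\node[draw=none] at (5,-1.9) {$\vdots$};
\foreach \i/\j/\k in {0/1/2,1/2/0,2/0/1}{
  \draw (x\i)--(a\j) (x\i)--(a\k) (y\i)--(x\i) (v\i)--(x\i) (v\i)--(x\j)
        (z\i)--(y\i) (z\i)--(v\i) (w\i)--(z\i) (w\i)--(z\j) (w\i)--(p1) (w\i)--(p2);
}
\end{tikzpicture}
\caption{The hubs and one gadget, with players on $a_1$ (gray) and $a_2$ (black). Squares are removed. The prize vertices are on the right. Edges inside $Q$ and edges to $e\cup\{e^+,e^-\}$ are not drawn.}
\label{fig:gadget}
\end{figure}

\medskip\noindent\emph{Step 3: rewards (only if $K\ne\emptyset$).}
We add vertices called \emph{lures} to $Q$. They will attract a player away from a hub whenever the configuration is not a prescribed one. There are two special lures $\ell$ and $\ell^*$. In addition, for each $k\in K$ with $k\ge4$, split $S_k$ into $\lceil|S_k|/w\rceil$ parts of size at most $w$. For each part add a \emph{$k$-lure}, joined to the sensors $\sigma_{e(k,b)}$ for the points $b$ of this part.

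Outside $Q$ we add an independent set of \emph{tokens} as follows, where $k$ ranges over $K\setminus\{2\}$.
\begin{center}
\begin{tabular}{lll}
tokens & number & each is joined to\\\hline
$F_i$ & $2c\Delta$ & $a_i$, all $e^+$, all lures\\
$C_{i,k}$ & $2c$ & $a_i$, all $e^-$, $P\setminus S_k$, $\ell$, the $k$-lures, and $\ell^*$ if $k\ge4$\\
$f$ & $1$ & all $e^+$, all $e^-$, all markers, $\ell^*$
\end{tabular}
\end{center}
There are at most $6c(\Delta+m)+1$ tokens.

\medskip\noindent\emph{Step 4: two players.}
Let $L$ be the total number of block vertices and tokens. If $2\notin K$, put $T:=\emptyset$. If $2\in K$, add two vertices $d_0,d_1$ to $Q$, and add outside $Q$ an independent set $T$ made of six sets $T_{j,i}$, $j\in\{0,1\}$, of size $L$ each. Every vertex of $T_{j,i}$ is joined to $d_j$, $a_{i+1}$ and $a_{i+2}$. It is also joined to all $e^+$ if $i\ne0$, to all $e^-$ if $i\ne1$, and to $\ell$ if $i\ne2$. We will use two properties of $T$.
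\begin{compactenum}[(T1)]
\item Every vertex of $T$ is adjacent to two hubs.
\item For each $v\in Q\setminus\{d_0,d_1\}$ there is an $i$ such that $v$ has no neighbor in $T_{0,i}\cup T_{1,i}$. Then $a_i$ is adjacent to all neighbors of $v$ in $T$.
\end{compactenum}

\medskip\noindent\emph{Step 5: padding.}
We have $L=O(N^{1-\eta/2})$, and there are $O(m^2/w+m)=o(n)$ lures. So far $G$ therefore has $N+o(n)$ vertices. We add to $Q$ a set $Z$ of vertices without neighbors outside $Q$, so that $G$ has exactly $n$ vertices. Then
\begin{equation}\label{eq:pad}
|Z|\ge\varepsilon n/2>7L\ge n-|Q|.
\end{equation}

\begin{lemma}\label{lem:diam}
The graph $G$ has diameter two.
\end{lemma}

\begin{proof}
The graph is not complete, and every vertex has a neighbor in the clique $Q$. It remains to find a common neighbor of any two vertices outside $Q$. For vertices of $B_e$ and $B_{e'}$, take a point of $e\cap e'$. Each token and each vertex of $T$ is completely joined to at least two of the three sets $\{e^+\mid e\in\fam\}$, $\{e^-\mid e\in\fam\}$ and $\{\ell\}$. So it shares a neighbor with every other such vertex, and it shares $e^+$ or $e^-$ with every vertex of $B_e$.
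\end{proof}

\paragraph*{The equilibria.}
We first describe the payoffs in $G$.

\begin{observation}\label{obs:local}
Let $S$ be a profile and $s\in S$, and suppose that a player other than $s$ is in $Q$.
\begin{compactenum}[(a)]
\item If $s\notin Q$, then her payoff is at most $c$.
\item If $s\in Q\setminus A$, then she colors exactly $s$ and its private neighbors.
\item If $s\in A$, then the same holds outside the gadgets. If moreover $A\subseteq S$, then she colors no gadget vertex.
\item If $A\subseteq S$ and $s\notin A\cup P$, then her payoff is at most $c$.
\end{compactenum}
\end{observation}

\begin{proof}
By Observation~\ref{obs:basic}, she colors nothing in $Q\setminus\{s\}$. So she can only enter a component of $G-Q$ that contains $s$ or a private neighbor of $s$. The components are the gadgets and single vertices, which gives (a). A vertex of $Q\setminus A$ is adjacent to all or none of each component, which gives (b). Each $x_i$ is adjacent to two hubs, which gives (c).

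For (d) we may assume $s\in Q$. The vertices $x_i$ and all vertices of $F_i$, $C_{i,k}$ and $T$ are adjacent to hubs. Hence $e^+$ and $e^-$ have at most $(c-3)+1$ private neighbors, a lure has at most $w$, and the vertices of $Z\cup\{d_0,d_1\}$ have none.
\end{proof}

Call $e\in\fam$ \emph{intact} if no player is in $e\cup\{e^+,e^-\}\cup B_e$. A profile with at most $m$ players leaves at least $t$ members intact. To see this, replace each player in $\{e^+,e^-\}\cup B_e$ by a point of $e$ and use Lemma~\ref{lem:family}. Moving a player to a hub keeps intact members intact.

\begin{lemma}\label{lem:gadget}
Suppose that at least two players are in $Q$ and that $e$ is intact. If exactly one hub is occupied, then its player colors all prize vertices of $\Gamma_e$. If the occupied hubs are exactly $a_i$ and $a_{i+1}$, then $a_{i+1}$ colors all prize vertices of $\Gamma_e$, while $a_i$ colors four vertices of $\Gamma_e$.
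\end{lemma}

\begin{proof}
All free vertices of $Q$ are removed at time $1$, so only colors of hubs enter $\Gamma_e$. The first claim follows because $\Gamma_e$ is connected. For the second, assume by symmetry that $a_1$ and $a_2$ are occupied, with colors $1$ and $2$. The process in $\Gamma_e$ runs as follows.
\[
\begin{array}{c|ccccc}
\text{time}&1&2&3&4&5\\\hline
\text{color }1&x_2&y_2,\,y_2'&z_2&&\\
\text{color }2&x_1&y_1,\,y_0'&z_0,\,z_1&y_0,\,z_0'&\text{prize vertices}\\
\text{removed}&x_0&y_1'&&z_1',\,z_2'&
\end{array}
\]
This proves the claim.
\end{proof}

Next we show that the hubs have to be occupied.

\begin{lemma}\label{lem:hubs}
A profile $S\ne\{d_0,d_1\}$ with $2\le|S|\le m$ and $A\not\subseteq S$ is not a Nash equilibrium. If $K=\emptyset$, then some player can multiply her payoff by at least $\min\{w/5,\,|Z|/(L+M+5)\}$.
\end{lemma}

\begin{proof}
Let $t'\ge t$ be the number of intact members.
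\begin{enumerate}[\bf {Case} 1{:}]
\item No player is in $Q$. The vertices of $Z$ all have the same fate, so some player $s$ colors none of them. If she moves to $Z$, then she colors every vertex of $Q$ that is not adjacent to another player. These include all of $Z$ and all vertices of $Q$ that she colored before. By~\eqref{eq:pad}, her payoff increases.

Now let $K=\emptyset$, and consider the process before the move. Suppose that $s$ colors a vertex of $Q$, and let $\tau$ be the first time at which any vertex of $Q$ is colored. All of $Q$ is colored or removed by time $\tau+1$. If $s$ colored a vertex of $Q$ at time $\tau+1$, then hers would be the only color in $Q$ at time $\tau$, and she would color $Z$. So she colors vertices of $Q$ only at time $\tau$. These are adjacent to her component of $G-Q$, which lies in some block $B_e$. They thus belong to $e\cup\{e^+,e^-\}\cup A$. Hence her payoff is at most $L+M+5$ before the move, and it is at least $|Z|$ afterwards.

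\item Some player is in $Q$, and at most one hub is occupied. If there is a player outside $Q$, then her payoff is at most $c\le t$. By Lemma~\ref{lem:gadget}, she obtains at least $wt$ on a suitable hub.

So let $S\subseteq Q$. A player $s\notin A$ has at most $c\Delta$ neighbors in the blocks. By Observation~\ref{obs:local}(b) and~\eqref{eq:param}, she colors at most
\[1+c\Delta+6c(\Delta+m)+1\le t\]
vertices outside $T$. If no hub is occupied, choose $s\notin\{d_0,d_1\}$ and move her to the hub given by (T2). If $a_i$ is occupied, move any other player $s$ to $a_{i+1}$. Her vertices in $T$ are not adjacent to $a_i$, so by (T1) they are adjacent to $a_{i+1}$. In both situations she keeps her vertices in $T$ and colors at least $wt$ prize vertices.

\item The occupied hubs are exactly $a_i$ and $a_{i+1}$. The player $a_i$ colors four vertices of $\Gamma_e$ if $e$ is intact, and none if there is a player in $e\cup\{e^+,e^-\}$. There are at most $m$ other members. So she colors at most
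\[1+4t'+cm+6c(\Delta+m)+1\le5t'\]
vertices outside $T$. After moving to $a_{i+2}$, she keeps her vertices in $T$ by (T1), and she colors at least $wt'$ prize vertices by Lemma~\ref{lem:gadget}.
\end{enumerate}
For $K=\emptyset$ we have $T=\emptyset$, so the last two cases give a factor of at least $w/5$.
\end{proof}

When all hubs are occupied, the rewards single out the prescribed configurations.

\begin{lemma}\label{lem:onlyif}
Let $S$ be a profile with $A\subseteq S$ and $|S|\le m$. If $S$ is a Nash equilibrium, then $|S|\in K$. If $K=\emptyset$, then some player can multiply her payoff by at least $2w$.
\end{lemma}

\begin{proof}
Any player can move to a common point of two intact members and obtain at least $2w+1>c$. If $K=\emptyset$, then the hubs have payoff $1$ by Observation~\ref{obs:local}(c), and we are done. Let $K\ne\emptyset$ and let $S$ be an equilibrium. By Observation~\ref{obs:local}(d), the set $R:=S\setminus A$ is contained in $P$. Put
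\[J:=\{k\in K\setminus\{2\}\mid R\subseteq S_k\}.\]
The player $a_0$ colors exactly her position, $F_0$, and the sets $C_{0,k}$ with $k\in J$. We consider three moves of this player.

If $J=\emptyset$, then she can move to $e^+$ for an intact $e$. There she keeps $F_0$ and gains the prize vertices of $\Gamma_e$. So $J\ne\emptyset$. If $3\in J$, then $R=\emptyset$ and $|S|=3\in K$. Assume from now on that $3\notin J$.

On $\ell^*$ she keeps all her tokens. Since she cannot also gain $f$ there, $R$ contains a marker $\mu_k$. This marker lies in no other prescribed set, so $J=\{k\}$.

Finally, suppose that there is a point $b\in S_k\setminus R$. Then $R$ misses $e(k,b)$, so no player is adjacent to $\sigma_{e(k,b)}$. On the $k$-lure joined to this sensor she keeps $F_0\cup C_{0,k}$ and gains the sensor, a contradiction. Hence $R=S_k$ and $|S|=k\in K$.
\end{proof}

\begin{lemma}\label{lem:if}
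For every $k\in K$ there is a Nash equilibrium for $k$ players on $G$.
\end{lemma}

\begin{proof}
For $k=2$ take $\{d_0,d_1\}$, where both payoffs are $1+3L$. Let $d_j$ move. Outside $Q$ she obtains at most $c$. Inside $Q$ she colors, by (T2) and Observation~\ref{obs:local}, at most two of the sets $T_{j,i}$ and nothing else in $T$. Besides these she colors only her position and at most $L$ further vertices. So she does not gain.

For $k\ge3$ take $S:=A\cup S_k$. We check the two kinds of players.
\begin{enumerate}[\bf {Case} 1{:}]
\item The player $a_i$ moves. Before the move she colors $F_i$, $C_{i,k}$, and every other token not adjacent to another player, with the exception of $f$ when $k=3$. For $k\ge4$ the token $f$ is adjacent to the player $\mu_k$. Outside $Q$ she obtains at most $c<|F_i|$. On a free vertex of $Q$ she colors only this vertex and its private neighbors, none of which lies in $T$ by (T1). So she can only gain block vertices and, when $k=3$, the token $f$. The following table lists all possibilities.
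\begin{center}
\begin{tabular}{lll}
new position & gains at most & loses at least\\\hline
a point or some $e^-$ & $c\Delta+1$ & $|F_i|=2c\Delta$\\
some $e^+$ & $c+1$ & $|C_{i,k}|=2c$\\
a $k'$-lure with $k'\ne k$ & $w$ & $|C_{i,k}|=2c$\\
$\ell^*$, if $k=3$ & $1$ & $|C_{i,3}|=2c$\\
any other free vertex of $Q$ & $0$ & $0$
\end{tabular}
\end{center}
The last row uses that every sensor joined to a $k$-lure is adjacent to a player in $S_k$. No move is profitable.

\item A player $b\in S_k$ moves. For $v\in P$, let $r(v)$ count the members that contain $v$ and miss $S_k\setminus\{b\}$. All hubs remain occupied, so her payoff on a point $v\notin S_k\setminus\{b\}$ is $1+(c-3)r(v)$, plus one if she colors $f$. By Step~1 we have $r(v)\le r(b)$ and $r(b)\ge2$. If $b=\mu_k$, then she colors $f$ already, and otherwise $f$ is adjacent to another player. So she gains on no point. On any other free vertex she obtains at most $c\le1+2(c-3)$, by Observation~\ref{obs:local}(d).\qedhere
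\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Part (a) follows from Lemmas~\ref{lem:total} and~\ref{lem:upper}. For the other parts, run the construction with $\varepsilon/2$ in place of $\varepsilon$. For large $n$,
\[m=\bigl((1-\varepsilon/2)^{3/2}+o(1)\bigr)\theta(n)\ge(1-\varepsilon)\theta(n).\]
The graph has diameter two by Lemma~\ref{lem:diam}, and Lemmas~\ref{lem:hubs}, \ref{lem:onlyif} and~\ref{lem:if} give (b). For $K=\emptyset$, the factors in Lemmas~\ref{lem:hubs} and~\ref{lem:onlyif} are $\Omega(n^{\eta/2})$, because $|Z|=\Omega(n)$ and $L+M=O(n^{1-\eta/2})$. This gives (c) with $\delta:=\eta/3$.
\end{proof}

By Lemma~\ref{lem:total}, a graph without a $k$-player equilibrium has no total dominating set of size at most $k$. So the constant in Lemma~\ref{lem:upper} is best possible.

\begin{corollary}\label{cor:dom}
The largest total domination number of an $n$-vertex graph of diameter two is $(1+o(1))\sqrt{(n\ln n)/2}$.
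\end{corollary}

\section{Graphs of Larger Diameter}
\label{sec:larger}

From diameter three on, linearly many players are needed to force an equilibrium.

\begin{theorem}\label{thm:larger}
As $n\to\infty$,
\begin{align*}
3n/8-O(1)&\le\kappa_3(n)\le\kappa_4(n),\\
n/2-O(1)&\le\kappa_4(n)\le n/2+O(\sqrt{n\ln n}),\\
2n/3-O(1)&\le\kappa_d(n)\le2n/3\qquad\text{for every }d\ge5.
\end{align*}
\end{theorem}

By definition, $\kappa_d(n)$ is nondecreasing in $d$. The bound $2n/3$ follows from Lemma~\ref{lem:total} and the theorem of \citet{CDH80}. The upper bound for diameter four follows from Lemma~\ref{lem:total} and the next lemma.

\begin{lemma}
Every $n$-vertex graph $G$ of diameter at most four satisfies $\gamma_t(G)\le n/2+O(\sqrt{n\ln n})$.
\end{lemma}

\begin{proof}
Put $s:=\sqrt{n\ln n}$. There is a set $X$ of at most $\lceil2s\rceil$ vertices such that every vertex is within distance two of $X$. Indeed, if some ball of radius two has at most $s$ vertices, take this ball. Otherwise take $\lceil2s\rceil$ independent random vertices, which miss any given ball of radius two with probability at most $n^{-2}$. At the cost of doubling $|X|$, we may assume that each vertex of $X$ has a neighbor in $X$.

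Let $W\supseteq X$ be the set of vertices with a neighbor in $X$. Then $W$ is total dominating. So is $X$ together with one neighbor of each vertex outside $W$. The sizes of these two sets add up to at most $n+|X|$.
\end{proof}

It remains to prove the lower bounds.

\begin{lemma}
For large $n$ there are $n$-vertex graphs of diameter at most three, four and five without a Nash equilibrium for some number of players equal to $3n/8-O(1)$, $n/2-O(1)$ and $2n/3-O(1)$, respectively.
\end{lemma}

\begin{proof}
Each graph has a clique $Q$ that contains two \emph{anchors}, each with three pendant leaves. It also has $r$ copies of a small \emph{piece}. We take $r$ as large as possible and attach the $O(1)$ leftover vertices as further leaves to an anchor. Suppose that there is an equilibrium for the number $k$ of players specified below.

In each case $k>n/3$, so some player has payoff at most two. It follows that every vertex $v$ with at least three leaves is occupied. Indeed, suppose that $v$ is free. If two of its leaves are occupied, then either of their players raises her payoff from one to at least two by moving to $v$. Otherwise any player obtains at least three on $v$. In particular, both anchors are occupied, so the free vertices of $Q$ are removed at time $1$.

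\begin{enumerate}[\bf {Case} 1{:}]
\item Diameter five. A piece is a path $qyz$ with only $q$ in $Q$, and $k:=2r-1$. As $k>n/2$, some player has payoff one. Some piece holds at most one player. If $y$ or $z$ is occupied in this piece, then its player raises her payoff from two to three by moving to $q$. Otherwise a player with payoff one obtains two on $y$.

\item Diameter four. A piece is a vertex of $Q$ with one leaf. In addition, the graph has one further vertex $q\in Q$, joined to a vertex $b\notin Q$ with three leaves. Let $k:=r-1$. Some piece is empty, so every player has payoff at least two. As $b$ is occupied, a player on $q$ or on a leaf of $b$ would have payoff one. So these vertices are free, and $b$ raises her payoff from four to five by moving to $q$.

\item Diameter three. A piece consists of a path $v_1v_2v_3v_4$ and a vertex $v_5$ outside $Q$, and three vertices $q_1,q_2,q_3\in Q$. We join $q_1$ to $v_1$ and $v_2$, $q_2$ to $v_3$, and $q_3$ to $v_4$ and $v_5$. Let $k:=3r-1$. Since $3(k-2)>n$, at least three players have payoff at most two.

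Consider a piece with at most two players. Some player outside it has payoff at most two, and she must not obtain three on $q_1$ or $q_3$. Hence each of the sets $\{q_1,v_1,v_2,v_3\}$ and $\{q_3,v_3,v_4,v_5\}$ contains a player. Let $s$ be a player in the first set, with $s=v_3$ if $v_3$ is occupied. If she is alone in the piece, then $s=v_3$, and moving to $q_3$ raises her payoff from four to six. Otherwise let $s'$ be the second player in the piece.
\begin{compactenum}[\bf {(}a{)}]
\item If $s'=q_3$, then $s$ has payoff at most three and obtains four on $q_2$.
\item If $s'\in\{q_1,v_1,v_2\}$, then $s=v_3$. She has payoff two and obtains three on $q_3$.
\item Let $s'\in\{q_2,v_4,v_5\}$. If $s=v_3$, then $s'$ has payoff one and obtains two on $q_3$. Otherwise $s'\in\{v_4,v_5\}$ has payoff at most two and obtains at least three on $q_3$.
\end{compactenum}
\end{enumerate}
In every case some player can improve, a contradiction.
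\end{proof}

\section{General Graphs}
\label{sec:general}

The question of \citet{BFT16} also covers disconnected graphs. These need only a small addition to Lemma~\ref{lem:total}.

\begin{theorem}\label{thm:general}
Every $n$-vertex graph has a Nash equilibrium for every number $k\ge\lfloor2n/3\rfloor$ of players, that is, whenever $n\le\frac32k+1$.
\end{theorem}

\begin{proof}
As before, we may assume $k\le n$. Occupy a smallest total dominating set in each component with at least three vertices, and one vertex in each component with two vertices. By the theorem of \citet{CDH80}, this takes at most $\lfloor2n/3\rfloor$ players. Place the remaining players on distinct free vertices.

Every free vertex is now isolated or adjacent to a player. So a player who moves to another component colors only her new position. A move within a component is not profitable either. This is clear for components with at most two vertices, and follows from Lemma~\ref{lem:total} for the others.
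\end{proof}

Thus, for every $k\ge3$, the graphs on $\lfloor3k/2\rfloor+2$ vertices constructed in~\cite{BFT16} are as small as a graph without a $k$-player equilibrium can be.

\section{Conclusion}

On large graphs of diameter two, the existence of Nash equilibria has a sharp threshold at $\sqrt{(n\ln n)/2}$ players. Up to a factor $1\pm\varepsilon$, equilibria always exist above it, and they can be switched on and off at will for the numbers $k\ge2$ below it. We also found the threshold asymptotically for every bound $d\ge4$ on the diameter.

The most immediate open problem is the constant for diameter three, which lies between $3/8$ and $1/2$. We also do not know the second-order term of $\kappa_2(n)$. Finally, our diameter-two graphs contain a clique on almost all vertices. How many players force an equilibrium on graphs of diameter two with $O(n)$ edges?

\begin{thebibliography}{99}

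\bibitem[Alon(1990)]{Alo90}
N.~Alon. Transversal numbers of uniform hypergraphs. \emph{Graphs and Combinatorics}, 6:1--4, 1990.

\bibitem[Alon et~al.(2010)]{AFPT10}
N.~Alon, M.~Feldman, A.~D. Procaccia, and M.~Tennenholtz. A note on competitive diffusion through social networks. \emph{Information Processing Letters}, 110(6):221--225, 2010.

\bibitem[Alon et~al.(n.d.)]{AFPTerr}
N.~Alon, M.~Feldman, A.~D. Procaccia, and M.~Tennenholtz. Erratum: A note on competitive diffusion through social networks. \url{https://www.tau.ac.il/~nogaa/PDFS/erratum.pdf}.

\bibitem[Boehmer et~al.(2021)]{BFHLNR21}
N.~Boehmer, V.~Froese, J.~Henkel, Y.~Lasars, R.~Niedermeier, and M.~Renken. Two influence maximization games on graphs made temporal. In \emph{Proc.\ IJCAI}, pages 45--51, 2021.

\bibitem[Bulteau et~al.(2016)]{BFT16}
L.~Bulteau, V.~Froese, and N.~Talmon. Multi-player diffusion games on graph classes. \emph{Internet Mathematics}, 12(6):363--380, 2016. arXiv:1412.2544.

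\bibitem[Cockayne et~al.(1980)]{CDH80}
E.~J. Cockayne, R.~M. Dawes, and S.~T. Hedetniemi. Total domination in graphs. \emph{Networks}, 10(3):211--219, 1980.

\bibitem[Desormeaux et~al.(2014)]{DHHY14}
W.~J. Desormeaux, T.~W. Haynes, M.~A. Henning, and A.~Yeo. Total domination in graphs with diameter 2. \emph{Journal of Graph Theory}, 75(1):91--103, 2014.

\bibitem[Dubickas(2021)]{Dub21}
A.~Dubickas. Graphs with diameter 2 and large total domination number. \emph{Graphs and Combinatorics}, 37:271--279, 2021.

\bibitem[Enomoto et~al.(2018)]{EHNSTT18}
H.~Enomoto, M.~Hachimori, S.~Nakamura, M.~Shigeno, Y.~Tanaka, and M.~Tsugami. Pure-strategy Nash equilibria on competitive diffusion games. \emph{Discrete Applied Mathematics}, 244:1--19, 2018.

\bibitem[Etesami and Ba\c{s}ar(2016)]{EB16}
S.~R. Etesami and T.~Ba\c{s}ar. Complexity of equilibrium in competitive diffusion games on social networks. \emph{Automatica}, 68:100--110, 2016.

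\bibitem[Fukuzono et~al.(2022)]{FHKO22}
N.~Fukuzono, T.~Hanaka, H.~Kiya, and H.~Ono. The existence of a pure Nash equilibrium in the two-player competitive diffusion game on graphs having chordality. \emph{Discrete Applied Mathematics}, 321:281--294, 2022.

\bibitem[Ito et~al.(2014)]{Ito15}
T.~Ito, Y.~Otachi, T.~Saitoh, H.~Satoh, A.~Suzuki, K.~Uchizawa, R.~Uehara, K.~Yamanaka, and X.~Zhou. Computational complexity of competitive diffusion on (un)weighted graphs. arXiv:1412.3334, 2014.

\bibitem[Mitzenmacher and Upfal(2005)]{MU05}
M.~Mitzenmacher and E.~Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem[Roshanbin(2014)]{Ros14}
E.~Roshanbin. The competitive diffusion game in classes of graphs. In \emph{Proc.\ AAIM}, LNCS 8546, pages 275--287, 2014.

\bibitem[Small and Mason(2013)]{SM13}
L.~Small and O.~Mason. Nash equilibria for competitive information diffusion on trees. \emph{Information Processing Letters}, 113(7):217--219, 2013.

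\bibitem[Takehara et~al.(2012)]{THS12}
R.~Takehara, M.~Hachimori, and M.~Shigeno. A comment on pure-strategy Nash equilibria in competitive diffusion games. \emph{Information Processing Letters}, 112(3):59--60, 2012.

\end{thebibliography}

\end{document}
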